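# On sufficiency of the average over periods in a time inhomogeneous diffusion

Claude

*Autonomous unpublished manuscript*

**Abstract:** A diffusion with an unknown $T$-periodic signal in its drift is observed over $n\ge2$ periods, and the $n$ path segments are averaged. Let the diffusion coefficient $\sigma$ be smooth on a dense open set. We show that the average determines the unordered positions of all segments at every phase if and only if $\sigma^2$ is affine on no interval and agrees on no interval with a proper translate of itself. For analytic coefficients we find all cases in which the drift-corrected average of Höpfner and Kutoyants is sufficient. We then sample that average at $N\to\infty$ points, under smoothness, boundedness and contraction assumptions. For $N=o(n)$ its Fisher information is asymptotically that of its Gaussian limit. For $\log N/\log n\to\infty$ and analytic non-periodic $\sigma$, it is that of the whole trajectory.

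**MSC: 62 B 05, 62 M 05, 60 J 60**

Höpfner and Kutoyants [HK 10] estimate a periodic signal in the drift of a diffusion in two steps. They first reduce $n$ periods of data to one curve $\widehat\Psi_n$, a drift-corrected average of the path segments, and fit the signal to it. They then return to the full trajectory for a one-step correction. The return seems unavoidable: for non-constant $\sigma$, the Gaussian limit of $\widehat\Psi_n$ carries strictly less Fisher information than the trajectory.

We ask how much information $\widehat\Psi_n$ really loses. For analytic coefficients the answer is none, for every $n$, apart from one explicit exceptional family. The reason is that iterated quadratic covariations of a sum of diffusions reveal the summands. The loss predicted by the Gaussian limit does occur if the curve is sampled at $o(n)$ points (section 3).

Likelihood inference for periodic drifts, as in [HK 10] and [DFK 10], uses the whole trajectory, and we know of no earlier study of the information in the average. That quadratic variation reveals hidden coordinates is a known principle. Yor [Y 79] and Auerhan and Lépingle [AL 81] use it to identify the filtrations of quadratic martingales of Brownian motion. Crisan, Kouritzin and Xiong [CKX 09] use it to confine a filter to a level set of the observed volatility. Here the hidden dimension $n$ is arbitrary, and we obtain a necessary and sufficient condition for recovery. One of the obstructions is the additivity of squared Bessel processes, due to Shiga and Watanabe [SW 73].

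Our algebraic tool is the formula expressing a Hessian through the carré du champ, see [BGL 14]. The corresponding free algebra is described by Dzhumadil'daev and Ismailov [DI 26]. In section 3 we treat scores by Malliavin calculus, as in Gobet [G 02], and cancel a derivative by successive controls, in the spirit of Hairer and Mattingly [HM 06].

## 1. Sufficiency

We observe
$$
d\xi_t=[S(t)+b(\xi_t)]\,dt+\sigma(\xi_t)\,dW_t,\qquad 0\le t\le nT,\quad \xi_0=x_0 . \tag{1}
$$
The period $T$ and the Lipschitz functions $b$ and $\sigma>0$ are known. The unknown signal $S$ is continuous and $T$-periodic, and $Q^S$ denotes the law of the trajectory. These laws are mutually equivalent. *Sufficient* means sufficient for the family of all $Q^S$, and hence for every parametric subfamily.

Put $a:=\sigma^2$ and $e(x):=x$. For $0\le s\le T$, define the segments and their counting measure by
$$
X_k(s):=\xi_{(k-1)T+s},\qquad \nu_s:=\sum_{k=1}^n\delta_{X_k(s)} .
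$$
We identify $\nu=(\nu_s)_s$ with the continuous path of order statistics. The plain average is $\overline X_n(s):=\nu_s(e)/n$. The statistic of [HK 10, section 3] is $\widehat\Psi_n=Y/n$, where
$$
Y(s):=\nu_s(e)-\nu_0(e)-\int_0^s\nu_r(b)\,dr
= n\int_0^sS(r)\,dr+\sum_{k=0}^{n-1}\int_{kT}^{kT+s}\sigma(\xi_t)\,dW_t . \tag{2}
$$
Intervals always have non-empty interior. We use three conditions:

**(A1)** $\sigma$ is $C^\infty$ on some dense open subset of $\mathbb R$.

**(A2)** $a$ is affine on no interval.

**(A3)** There are no $\ell\ne0$ and no interval on which $a(\cdot+\ell)=a$.

**1.1 Theorem:** Assume (A1).

a) Under (A2)+(A3), for every $n$, the process $\nu$ is almost surely a measurable function of $\overline X_n$, and also of $\widehat\Psi_n$. Both statistics are sufficient.

b) If $n\ge2$ and (A2) or (A3) fails, then $\nu$ is not almost surely a measurable function of $\overline X_n$.

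Sufficiency can hold without recovery of $\nu$, as it does for constant $\sigma$. For analytic coefficients we have a complete answer.

**1.2 Theorem:** Let $b$ and $\sigma$ be real analytic, and let $n\ge2$. Then $\widehat\Psi_n$ fails to be sufficient if and only if $\sigma$ is non-constant and there are $\ell\neq0$ and $\beta\ne0$ such that
$$
\sigma(x+\ell)=\sigma(x),\qquad b(x+\ell)=b(x)+\beta\qquad\text{for all }x. \tag{3}
$$

Neither theorem needs recurrence. The proofs are given in 2.4 and 2.5.

**1.3 Example:** 1) Let $a(x)=1+x^2$ and $n=2$. The quadratic variation of $X_1+X_2$ has derivative $2+X_1^2+X_2^2$. Thus the path of the sum determines $\{X_1(s),X_2(s)\}$ for every $s$.

2) Let $\sigma(x)=2+\sin x$ and $n\ge2$. Then $\widehat\Psi_n$ is not sufficient for $b(x)=-x$, but it is sufficient for $b(x)=-x-\tanh x$.

## 2. Proofs

Put $\Lambda(x):=\int_0^x dy/\sigma(y)$ and $G(x):=\int_0^xdy/a(y)$. The map $\Lambda$ is a $C^1$ diffeomorphism of $\mathbb R$. The process $Z:=\Lambda(\xi)$ has unit diffusion coefficient and locally bounded drift, and does not explode. By Girsanov's theorem and localization, its law is equivalent to Wiener measure started at $\Lambda(x_0)$. So null sets may be checked under Wiener measure. We write $Z_k:=\Lambda(X_k)$.

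We also use a consequence of Lusin's separation theorem [K 95, 14.7]. Let $F,H$ be Borel maps from a standard Borel space into Polish spaces. If $H$ is constant on the fibres of $F$, then $H$ is a Borel function of $F$.

On an open set where $a$ is smooth, put $\Gamma(f,g):=af'g'$. A *word* is a function $\Gamma(f,g)$ in which each of $f,g$ is either $e$ or a word constructed earlier. The first word is $a=\Gamma(e,e)$. Let $\mathcal W$ be the linear span of all words, and let $\mathcal A$ be the algebra of smooth functions $\kappa$ with $\kappa\mathcal W\subset\mathcal W$.

**2.1 Lemma:** The algebra $\mathcal A$ contains $a'$ and is stable under $\kappa\mapsto a\kappa'$. In particular, $a\,(a')^j\in\mathcal W$ for all $j\ge0$.

**Proof:** The product rule gives
$$
a'\,\Gamma(f,g)=\Gamma(f,\Gamma(e,g))+\Gamma(g,\Gamma(e,f))-\Gamma(e,\Gamma(f,g))
$$
and $a\kappa'w=\Gamma(e,\kappa w)-\kappa\,\Gamma(e,w)$. $\square$

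**2.2 Lemma:** Under (A1)+(A2), there is a Borel set $\Omega_0$ of full measure with the following property. Let $\xi,\widetilde\xi\in\Omega_0$ be trajectories for which $s\mapsto\nu_s(e)-\widetilde\nu_s(e)$ is $C^1$. Then every interval in $[0,T]$ contains an interval $K$ such that, for some permutation $\pi$ and some constants $\ell_1,\dots,\ell_n$,
$$
\widetilde X_{\pi(k)}=X_k+\ell_k\ \text{ on }K,\qquad a(\cdot+\ell_k)=a\ \text{ on the interval }X_k(K). \tag{4}
$$

**Proof:** 1) Let $O$ be the set of points near which $a$ is smooth with $a'a''\ne0$. It is open, and dense by (A1)+(A2). The level sets of $a'$ in $O$ are countable. Hence the set
$$
\{x\in O^n:\ a'(x_k)=a'(x_l)\text{ for some }k\ne l\}
$$
is Lebesgue null. We define $\Omega_0$ by two requirements:

- For every rational $s\in(0,T)$, the vector $(X_k(s))_k$ avoids this null set.
- Along the dyadic partitions of $[0,T]$, the covariation sums of $Z_k$ and $Z_l$ converge uniformly to $\delta_{kl}\,s$.

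Both hold almost surely. Indeed, under Wiener measure the vector has a density, and the $Z_k-Z_k(0)$ are independent Brownian motions.

2) On $\Omega_0$, no segment is constant on an interval. So the times at which all $X_k$ and $\widetilde X_k$ lie in $O$ form a dense open set. Choose a rational time in this set, inside the given interval. Around it choose a compact interval $K$ on which all segments stay in $O$, the $a'(X_k)$ stay pairwise distinct, and so do the $a'(\widetilde X_k)$.

For $f,g\in C^\infty(O)$, first-order Taylor expansion gives the pathwise dyadic bracket
$$
d[\nu(f),\nu(g)]_s=\nu_s(\Gamma(f,g))\,ds\qquad\text{on }K,
$$
and likewise for $\widetilde\nu$. Adding a $C^1$ function does not change a bracket, and these densities are continuous. By induction over words, $\nu_s(w)=\widetilde\nu_s(w)$ for all $w\in\mathcal W$ and $s\in K$.

3) By lemma 2.1, the finitely supported measures
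$$
\sum_k a(X_k(s))\,\delta_{a'(X_k(s))}\qquad\text{and}\qquad\sum_k a(\widetilde X_k(s))\,\delta_{a'(\widetilde X_k(s))}
$$
have the same moments, so they coincide. Their atoms do not cross on $K$. Hence there is one permutation $\pi$ such that, throughout $K$,
$$
a'(\widetilde X_{\pi(k)})=a'(X_k),\qquad a(\widetilde X_{\pi(k)})=a(X_k).
$$
On each component of $O$, the function $a'$ has a smooth inverse. So $\widetilde X_{\pi(k)}=\theta(X_k)$ for a smooth function $\theta$ on $X_k(K)$, with $a\circ\theta=a$ and $a'\circ\theta=a'\neq0$. Differentiating the first identity yields $\theta'=1$. This proves (4). $\square$

Define the statistic
$$
U(s):=\nu_s(G)-\nu_0(G)+\int_0^s\nu_r\Big(\frac{a'/2-b}{a}\Big)\,dr, \tag{5}
$$
where $a'$ is a Borel version of the derivative.

**2.3 Lemma:** A statistic is sufficient if and only if $U$ is almost surely a measurable function of it.

**Proof:** The function $G'$ is locally Lipschitz, so Itô's formula gives $U=\sum_k\int_0^\cdot(dX_k-b(X_k)\,dr)/a(X_k)$. Hence $L^S:=dQ^S/dQ^0$ satisfies
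$$
\log L^S=\int_0^TS\,dU-\frac12\int_0^TS^2\,d[U].
$$
The first integral is a limit in probability of Riemann sums, so every $L^S$ is a function of $U$. Conversely, $\log L^S-\log L^{-S}$ tends to $2U(s)$ in probability when $S\to1_{[0,s]}$ boundedly and almost everywhere on $[0,T]$. The factorization theorem completes the proof. $\square$

**2.4 Proof of theorem 1.1:** 1) Assume (A2)+(A3). If two trajectories in $\Omega_0$ have the same $\overline X_n$, or the same $\widehat\Psi_n$, then lemma 2.2 applies to them. By (A3), all $\ell_k$ in (4) vanish. Thus $\nu_s=\widetilde\nu_s$ for a dense set of $s$, and by continuity for all $s$. So $\nu$ is a Borel function of either statistic on $\Omega_0$. Sufficiency follows from (5) and lemma 2.3.

2) For b), we construct a transformation of trajectories under which preimages of null sets are null. On an event of positive probability it will preserve $\overline X_n$ and change $\nu$. This excludes any almost sure identity $\nu=F(\overline X_n)$.

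We modify only $(Z_1,Z_2)$ on $K:=[T/4,3T/4]$, and keep the endpoints fixed. Under Wiener measure, the law of this pair is equivalent to that of planar Brownian motion on $K$ with a positive initial density. The conditional law of the remaining trajectory depends on the pair only through its endpoints. It is therefore enough to check the null set property for planar Brownian motion.

3) Let $a$ be affine on an open interval $B$. On $\Lambda(B)$, the second derivative of $\Lambda^{-1}$ is the constant $a'/2$. Take a small smooth function $\phi$, supported inside $K$, with $\phi(T/2)\ne0$.

If $a'=0$ on $B$, replace $(Z_1,Z_2)$ by $(Z_1+\phi,Z_2-\phi)$. Otherwise $\Lambda^{-1}(z)=\alpha+\gamma(z-z_*)^2$ on $\Lambda(B)$, and we rotate $(Z_1(s),Z_2(s))$ about $(z_*,z_*)$ through the angle $\phi(s)$. Each map turns planar Brownian motion into Brownian motion with a locally bounded drift, so Girsanov's theorem gives the null set property.

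With positive probability, the pair stays close to a fixed off-diagonal point of $\Lambda(B)^2$. On this event $X_1+X_2$ is preserved and $\nu_{T/2}$ is changed.

4) Let $a(\cdot+\ell)=a$ on an open interval $B$, with $\ell\neq0$. Then $\Lambda(\cdot+\ell)-\Lambda$ is a constant $\ell^*$ on $B$. Let $\tau_1$ and $\tau_2$ be the first visits of $(Z_1,Z_2)$ to the line $z_2-z_1=\ell^*$ after times $T/4$ and $T/2$ respectively.

On the event $\{\tau_1<T/2<\tau_2<3T/4\}$, reflect the path in this line during $[\tau_1,\tau_2]$. Otherwise leave it unchanged. By the reflection principle, this preserves planar Wiener measure.

With positive probability this event occurs while $X_1\in B$ and $X_2\in B+\ell$ throughout $K$. The map then acts on $[\tau_1,\tau_2]$ as
$$
(X_1,X_2)\longmapsto(X_2-\ell,\;X_1+\ell). \tag{6}
$$
It preserves the sum. It changes $\nu_{T/2}$, because $X_2(T/2)-X_1(T/2)\ne\ell$. $\square$

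**2.5 Proof of theorem 1.2:** 1) If $\sigma$ is constant, then $U=Y/a$, and lemma 2.3 gives sufficiency. Assume from now on that $\sigma$ is non-constant. Since $a$ is positive and analytic on $\mathbb R$, (A2) holds. The periods of $a$, including $0$, form a discrete group $\Pi$. Let $\Pi_0\subset\Pi$ be the group of common periods of $a$ and $b$.

2) Suppose that (3) holds for no $\ell,\beta\neq0$. Consider the countably many analytic functions
$$
x\longmapsto\sum_{k=1}^n[b(x_k+\ell_k)-b(x_k)],\qquad (\ell_1,\dots,\ell_n)\in\Pi^n. \tag{7}
$$
Those which are not identically zero have Lebesgue null zero sets. Remove a null set from $\Omega_0$ so that $(X_k(s))_k$ avoids these zero sets at all rational $s\in(0,T)$.

Take two trajectories in $\Omega_0$ with $Y=\widetilde Y$, and take $K$ as in (4). Analyticity gives $\ell_k\in\Pi$. The difference $\widetilde\nu(e)-\nu(e)$ is constant on $K$, so (2) gives $\widetilde\nu(b)=\nu(b)$ on $K$. The corresponding function (7) must therefore vanish identically. Each of its summands is then constant, and this constant is zero because (3) is excluded. Thus $\ell_k\in\Pi_0$.

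By density and continuity, $\nu(f)=\widetilde\nu(f)$ on $[0,T]$ for every continuous $\Pi_0$-periodic $f$. This applies to $b$, to $(a'/2-b)/a$, and to $G-\lambda e$ for a suitable constant $\lambda$. By (2), the increments of $\nu(e)$ and $\widetilde\nu(e)$ also agree. Hence $U=\widetilde U$, and $\widehat\Psi_n$ is sufficient.

3) Suppose that (3) holds, and use the map (6) with $B=\mathbb R$. It preserves $\nu(e)$ and $\nu(b)$, hence $Y$. It also preserves $\nu(G)$ and $\nu(a'/a)$. For $s\in[\tau_1,\tau_2]$, it therefore changes $U(s)$ by
$$
\beta\int_{\tau_1}^s\Big(\frac1{a(X_2(r))}-\frac1{a(X_1(r))}\Big)\,dr .
$$
The integrand is continuous and almost surely non-zero at $T/2$. So $U$ is not almost surely a function of $Y$, and lemma 2.3 applies. $\square$

## 3. The average on a finite grid

In this section the signal $S$ is fixed, and we assume:

**(A4)** $\sigma$ is bounded away from $0$, and is bounded together with its derivatives of all orders. The function $b$ is $C^1$, and $2b'+(\sigma')^2\le-c_0$ for some $c_0>0$.

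The grid chain $(\xi_{kT})_k$ is then geometrically ergodic (step 1 of 3.2). Let $\mu$ be its invariant law, $P_{s,t}$ the transition operators of (1), and $\mu_s:=\mu P_{0,s}$. For $h\in L^2[0,T]$, extended periodically, put
$$
\Delta_n(h):=\frac1{\sqrt n}\int_0^{nT}\frac{h(t)}{\sigma(\xi_t)}\,dW_t,\qquad
I(h):=\int_0^Th^2(s)\,\mu_s(1/a)\,ds,\qquad J(h):=\int_0^T\frac{h^2(s)}{\mu_s(a)}\,ds .
$$
Here $\Delta_n(h)$ and $I(h)$ are the score and the Fisher information of [HK 10] in direction $h$. The quantity $J(h)$ is the information for a signal in Brownian noise with clock $\int\mu_s(a)\,ds$, which is the limit of the noise in $\widehat\Psi_n$. By Jensen's inequality, $J(h)<I(h)$ whenever $h\ne0$ and $\sigma$ is non-constant.

Let $t_i:=iT/N$, and let $\mathcal Y$ be the $\sigma$-field generated by $\widehat\Psi_n(t_1),\dots,\widehat\Psi_n(t_N)$. The Fisher information per period in these values is
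$$
I_{n,N}(h):=E\big[E(\Delta_n(h)\mid\mathcal Y)^2\big].
$$

**3.1 Theorem:** Assume (A4). Let $n\to\infty$ and $N=N_n\to\infty$.

a) If $N/n\to0$, then $I_{n,N}(h)\to J(h)$ for every $h$.

b) Suppose $\mathrm{Cov}_{\mu_s}(a,a')\ne0$ for some $s$. Then there is a smooth periodic $h$ such that $\liminf I_{n,N}(h)>J(h)$ whenever $\liminf N/n>0$.

c) If $\sigma$ is analytic and not periodic, and $\log N/\log n\to\infty$, then $I_{n,N}(h)\to I(h)$ for every $h$.

Under its covariance condition, b) shows that the range of $N$ in a) is sharp.

**3.2 Proof of theorem 3.1:** The seminorms $I_{n,N}^{1/2}$ are bounded by $C\|h\|_2$, so we may take $h$ smooth and periodic. Constants $C,c>0$ do not depend on $n$ or $N$. Coefficients without argument are evaluated at $\xi_t$.

1) *Mixing.* By (A4), $xb(x)\le C-cx^2$. Hence all moments of $\sup_{[t,t+2T]}|\xi|$ are bounded in $t$. The grid chain satisfies a geometric drift condition for $1+x^2$, and its transition density is bounded below on compact sets. Put $\|g\|_V:=\sup_x|g(x)|/(1+x^2)$. Then [MT 93, theorem 16.0.1] gives
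$$
|P_{s,t}g(x)-\mu_t(g)|\le C\|g\|_V(1+x^2)\exp(-c(t-s)). \tag{8}
$$
So covariances decay exponentially, and for bounded deterministic $p$,
$$
\mathrm{Var}\Big(n^{-1/2}\int_0^{nT}p(t)g(\xi_t)\,dt\Big)\le C\|p\|_\infty^2\|g\|_V^2 . \tag{9}
$$

2) *Splitting the score.* Put $v(t):=\mu_t(a)$ and $q^0_t:=n^{-1/2}h(t)\,(1-a(\xi_t)/v(t))$. Then $\Delta_n(h)=\Delta_n^0+R_n$, where
$$
\Delta^0_n:=n^{-1/2}\int_0^{nT}\frac hv\,\sigma\,dW,\qquad R_n:=\int_0^{nT}\frac{q^0}{\sigma}\,dW .
$$
By (8), $E[(\Delta_n^0)^2]\to J(h)$ and $E[\Delta^0_nR_n]\to0$. Replacing $h/v$ by a step function on the grid changes $\Delta_n^0$ by $o(1)$ in $L^2$, and makes it $\mathcal Y$-measurable by (2). Consequently
$$
I_{n,N}(h)=J(h)+E\big[E(R_n\mid\mathcal Y)^2\big]+o(1). \tag{10}
$$
From (8) we also obtain
$$
E\Big[\Big(\sum_{l=0}^{k-1}q^0_{lT+s}\Big)^2\Big]\le C\qquad(k\le n,\ 0\le s\le T). \tag{11}
$$

3) *Integration by parts.* For an adapted process $q$ with $E\int q^2dt<\infty$, let
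$$
d\eta=(b'\eta+q)\,dt+\sigma'\eta\,dW,\qquad\eta_0=0, \tag{12}
$$
and define
$$
\zeta_k(s):=\sum_{l=0}^{k-1}\Big(\eta_{lT+s}-\eta_{lT}-\int_{lT}^{lT+s}b'\eta\,dt\Big)=\sum_{l=0}^{k-1}\int_{lT}^{lT+s}(q\,dt+\sigma'\eta\,dW). \tag{13}
$$
Then $\eta_t$ and $\zeta_n(s)$ are the Malliavin derivatives of $\xi_t$ and $Y(s)$ in direction $q/\sigma$. Let $F\in C^1(\mathbb R^N)$ have polynomially bounded gradient. The duality between derivative and Itô integral [N 06, sections 1.3 and 2.2] gives
$$
E\Big[F\big((Y(t_j))_j\big)\int_0^{nT}\frac q\sigma\,dW\Big]=\sum_iE\big[\partial_iF\big((Y(t_j))_j\big)\,\zeta_n(t_i)\big]. \tag{14}
$$
By (A4), $\frac d{dt}E\eta^2\le-\frac{c_0}2E\eta^2+CEq^2$. Hence $E\eta_t^2\le C/n$ if $q=q^0$ on $[0,t]$.

To prove a), we construct $q$ such that
$$
\zeta_n(t_i)=0\ \text{ for all }i,\qquad E\Big|\int_0^{nT}\frac q\sigma\,dW-R_n\Big|\longrightarrow0. \tag{15}
$$
By (14), the integral in (15) has conditional expectation $0$ given $\mathcal Y$. So $E(R_n\mid\mathcal Y)\to0$ in $L^1$. The convergence also holds in $L^2$, because $ER_n^4\le C$. Then (10) yields a).

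4) *Making $\zeta$ small.* Let $N/n\to0$ and $m:=\lceil\sqrt{nN}\rceil$, so that $N/m\to0$ and $m/n\to0$. Put $n_j:=n-2-(4-j)m$ for $0\le j\le4$. Let $z_j$ be the linear interpolation of $\zeta_{n_j}$ on the grid, and put
$$
\rho_j:=\sup_sE\,z_j(s)^2+m\,E\,\eta_{n_jT}^2 .
$$
On $[0,n_0T]$ take $q=q^0$. By (11) and the Itô isometry,
$$
\rho_0\le C,\qquad E\int_0^T\dot z_0^2\,ds\le CN.
$$

For $j=1,\dots,4$, take $q_t:=-\dot z_{j-1}(s)/m$ on the block $B_j:=(n_{j-1}T,n_jT]$, where $s=t$ modulo $T$. This process is adapted. At the grid points, its contribution to (13) cancels $z_{j-1}$. Thus $z_j$ interpolates the stochastic integrals from $B_j$ alone, and
$$
\sup_sE\,z_j(s)^2+\frac1N\,E\int_0^T\dot z_j^2\,ds\le C\int_{B_j}E\eta^2\,dt. \tag{16}
$$

To bound the right hand side, put $y_t:=-m^{-1}[z_{j-1}(s)-s\,z_{j-1}(T)/T]$ on $B_j$. This process is continuous and vanishes at multiples of $T$. The difference $\widetilde\eta:=\eta-y$ satisfies
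$$
d\widetilde\eta=\Big(b'(\widetilde\eta+y)-\frac{z_{j-1}(T)}{mT}\Big)dt+\sigma'(\widetilde\eta+y)\,dW .
$$
By (A4), $\frac d{dt}E\widetilde\eta^2\le-\frac{c_0}2E\widetilde\eta^2+C\rho_{j-1}/m^2$, with initial value at most $\rho_{j-1}/m$. It follows that
$$
\int_{B_j}E\eta^2\,dt+m\,E\eta^2_{n_jT}\le C\rho_{j-1}/m .
$$
Together with (16), this gives
$$
\rho_4\le Cm^{-4},\qquad E\int_{B_j}q^2\,dt=\frac1m\,E\int_0^T\dot z_{j-1}^2\,ds\le\frac{CN}m .
$$

5) *Making $\zeta$ vanish.* On the last two periods we prescribe $\eta=\sigma\chi$, with $\chi$ adapted and absolutely continuous. By Itô's formula, (12) then holds with
$$
q=\sigma\dot\chi+\chi\,\big[\sigma'(S+b)+\tfrac12a\sigma''-b'\sigma\big],\qquad |q|\le C|\dot\chi|+C|\chi|(1+|\xi|).
$$
In period $n-1$, let $\chi$ move linearly from its initial value $\eta/\sigma$ to $0$. By the first expression in (13), the increments $d_i:=\zeta_{n-1}(t_i)-\zeta_{n-1}(t_{i-1})$ satisfy $Ed_i^2\le Cm^{-4}$.

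By (A4), $-b'\sigma\ge g_0$ for some $g_0>0$. Choose a smooth function $\psi$ supported in $(0,g_0T/N)$, with $\int\psi=1$ and $|\psi|+|\psi'|\le CN^2$. On the $i$-th cell of the last period, put
$$
\chi_t:=-d_i\,\psi(u_t),\qquad u_t:=\int_{(n-1)T+t_{i-1}}^t(-b'\sigma)\,dr .
$$
Then $\eta$ vanishes at both ends of the cell. The cell contributes $-\int b'\sigma\chi\,dt=\int\chi\,du=-d_i$ to (13). Hence $\zeta_n(t_i)=0$ for all $i$.

For fixed $n$, the variable $\int q^2dt$ has all moments, so (14) applies. Over the last two periods, Cauchy–Schwarz gives $E[(\int q^2dt)^{1/2}]\le CN^2/m^2$. By the Burkholder–Davis–Gundy inequality, the expectation in (15) is at most
$$
C\big(\sqrt{m/n}+\sqrt{N/m}+N^2/m^2\big)\longrightarrow0 .
$$
This proves a).

6) *Proof of b).* Let $D_i$ be the union of the $i$-th cells of all $n$ periods, and put $M_i:=\int_{D_i}\sigma\,dW$. For smooth periodic $p$, the variable
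$$
V_n:=n^{-1/2}\sum_ip(t_i)M_i^2
$$
is $\mathcal Y$-measurable. The differences $M_i^2-\int_{D_i}a\,dt$ are orthogonal and have variance at most $C(n/N)^2$. With (9), we obtain $\mathrm{Var}\,V_n\le C(1+n/N)$. By (10) and Cauchy–Schwarz, it suffices to find $h$ and $p$ such that $E[R_nV_n]$ has a non-zero limit.

Apply (14) with $q=q^0$ throughout. By (11), the terms $\int_{D_i}q^0dt$ contribute $O(N^{-1/2})$. The Itô isometry then gives
$$
E[R_nV_n]=n^{-1/2}\int_0^{nT}p(t)\,E[a'(\xi_t)\eta_t]\,dt+o(1).
$$
Write $\eta_t=\int_0^t\mathcal E_{s,t}\,q_s^0\,ds$, where $\mathcal E_{s,\cdot}$ solves (12) with $q=0$ and $\mathcal E_{s,s}=1$. Put
$$
g_{s,t}(x):=E[a'(\xi_t)\mathcal E_{s,t}\mid\xi_s=x],\qquad k(s,t):=\mu_s\big((1-a/v(s))\,g_{s,t}\big).
$$
The kernel $k$ is continuous on $\{s\le t\}$, and (A4) gives $|g_{s,t}|\le C\exp(-c_0(t-s)/2)$. By (8) and periodicity,
$$
E[R_nV_n]\longrightarrow\int_0^Th(s)\int_s^\infty p(t)\,k(s,t)\,dt\,ds .
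$$
If this limit vanished for all $h$ and $p$, then $\sum_{j\ge0}k(s,t+jT)=0$ for $s\le t\le s+T$. Comparing $t=s$ with $t=s+T$ would give $k(s,s)=0$ for all $s$. But $k(s,s)=-\mathrm{Cov}_{\mu_s}(a,a')/v(s)$. This proves b).

7) *Estimating words.* Put $H_e:=Y$, and $H_w:=\nu(w)$ for a word $w$. We claim that for each $f$, equal to $e$ or to a word, there are $\alpha\ge1$, $\gamma>0$ and $\mathcal Y$-measurable variables $\widehat H_f(s)$ such that
$$
\sup_s\|\widehat H_f(s)-H_f(s)\|_{L^p}\le C_p\,n^\alpha N^{-\gamma}\qquad\text{for all }p<\infty. \tag{17}
$$
For $f=e$, use the nearest grid value. Now let (17) hold for $f$ and $g$ with common $\alpha,\gamma$. Put
$$
\varepsilon:=N^{-\gamma},\qquad\tau:=T\varepsilon^{1/2}/4,\qquad r:=\lceil\varepsilon^{-1/4}\rceil.
$$
Take $r$ consecutive intervals of length $\tau$ in $[0,T]$, adjacent to $s$, and write $\delta_j$ for increments over them. Define
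$$
\widehat H_{\Gamma(f,g)}(s):=\frac1{r\tau}\sum_{j=1}^r\delta_j\widehat H_f\;\delta_j\widehat H_g .
$$
Removing the hats on the right costs at most $C_pn^{2\alpha}\varepsilon/\tau$ in $L^p$.

Expand the remaining sum over the $n^2$ pairs $(k,l)$ of segments. Words are bounded with bounded derivatives, so the drift terms of each pair contribute $O(\tau^{1/2})$. For $k\ne l$, the products of martingale increments are martingale differences in the later period. For $k=l$, they are so after subtracting $\int\Gamma(f,g)(X_k)$ over the interval. By Burkholder's inequality, they contribute $O(r^{-1/2})$. Finally, the local mean of $\Gamma(f,g)(X_k)$ differs from its value at $s$ by $O((r\tau)^{1/2})$.

The total error is at most $C_pn^{2\alpha}\varepsilon^{1/8}$. This proves (17) by induction.

8) *Density of words.* Let $\sigma$ be analytic and not periodic, and put $\partial:=a\,d/dx$. By lemma 2.1, $\mathcal A$ contains the bounded functions $\partial^j\log a$ for $j\ge1$.

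These functions separate points. Indeed, $\partial$ is differentiation in the coordinate $G$. If they agreed at two points, then $\varphi:=\log a\circ G^{-1}$ would satisfy $\varphi(\cdot+d)-\varphi\equiv\text{const}$ for some $d\ne0$, by analyticity. The constant is zero because $\varphi$ is bounded. Then $G^{-1}(\cdot+d)-G^{-1}$ has derivative zero, and its value is a non-zero period of $a$. This is excluded.

Let $g$ be continuous with at most linear growth. Truncate $g/a$ at a high level, and approximate the result on a large compact set by a polynomial in the $\partial^j\log a$, using the Stone–Weierstrass theorem. This approximant is bounded. Composing it with a polynomial close to the truncation map keeps it globally within the truncation level plus one. Multiplication by $a$ now shows that $g$ lies in the $\|\cdot\|_V$-closure of $\mathcal W$.

9) *Proof of c).* Itô's formula for $h(t)G(\xi_t)$ gives, in $L^2$,
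$$
\Delta_n(h)=-n^{-1/2}\int_0^T\Big[h'(s)\,\nu_s(G)+h(s)S(s)\,\nu_s(1/a)+h(s)\,\nu_s\Big(\frac{b-a'/2}a\Big)\Big]ds+o(1).
$$
By (9) and step 8, we may replace the three functions of $x$ by elements of $\mathcal W$. This costs a deterministic constant and an $L^2$ error which is arbitrarily small, uniformly in $n$.

Since $n^{\alpha}N^{-\gamma}\to0$ for all $\alpha,\gamma>0$, (17) shows that the resulting variable is within $o(1)$ of a $\mathcal Y$-measurable one. Hence $\Delta_n(h)-E(\Delta_n(h)\mid\mathcal Y)\to0$ in $L^2$. As $E[\Delta_n(h)^2]\to I(h)$, this proves c). $\square$

**3.3 Remark:** All three parts of theorem 3.1 apply to $b(x)=-x$ and $\sigma(x)=2+\tanh x$ at a large constant signal $S$. To check the condition in b), note that $9-a(x)\sim12\exp(-2x)$ and $a'(x)\sim24\exp(-2x)$ as $x\to\infty$. As $S\to\infty$, the invariant law of $\xi-S$ tends to a normal law, with uniform Gaussian tails. Hence $\exp(4S)\,\mathrm{Cov}_\mu(a,a')$ has a negative limit.

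We have not determined the limit of $I_{n,N}$ for $N\asymp n^\alpha$ with $1\le\alpha<\infty$. We also do not know whether theorem 1.1 a) holds without (A1).
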